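# Social Learning with Random Payoff Externalities: An Entropy Threshold for Who Learns

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian agents choose binary actions in sequence. Each observes some predecessors, and her best action depends on their actions and on a binary state. I ask which agents learn the state when the externality is drawn at random and made public, and the stakes are equal across states. On large networks satisfying a regularity condition, the answer is all or nothing outside a critical zone. An agent learns if, in some group of predecessors, the actions she sees outnumber the bits she cannot predict. These bits are the group's unobserved inputs and the entropy of its uninformed members. If every group falls short, she learns nothing.

Suppose that an initial share of agents choose at random, and that each later agent samples a fraction λ of the history. Let λ be bounded away from zero, with a Lipschitz distribution function Ψ. As the population grows and the initial share then vanishes, the cutoff between learning the state and learning nothing is the largest solution of x = hΨ(x). Here h is the entropy of a guess based on one signal. Private beliefs may be bounded or unbounded.

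I also solve the worst case for symmetric unbounded signals. On any network, agents learn uniformly over externalities, for every bound on the stakes, if and only if they observe a growing number of neighbors whose own neighbors they also observe.

KEYWORDS: Social Learning, Payoff Externality, Networks, Entropy.

JEL Classification: C72, D83, D85.

## 1 Introduction

In the standard model of social learning, a little observation goes a long way. With unbounded private beliefs, it is enough that each agent see one recent predecessor, because she can copy that predecessor and then improve on her. Bandyopadhyay (2013) showed that a payoff externality breaks this logic. His firms want to locate with the previous firm in one state and away from it in the other. A location then means nothing to someone who does not know what it was a response to. Observing one predecessor teaches nothing, while observing two leads to the truth. This raises a general question. When neighbors supply both information and externalities, who learns, and how much must they see?

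Consider a larger version of that industry. The right location for a firm depends on the state and, in a complicated but known way, on the locations of all the firms it observes. Suppose each firm observes a random 90 percent of its predecessors. A newcomer then misses about a tenth of the circumstances behind every choice she sees, so she cannot interpret any choice in isolation.

She may still be able to interpret them together. Each observed choice is one equation linking the state to the part of the history she has missed. The unknowns include the signals of the firms that have not learned, since those firms act on their signals. A firm that has learned adds no unknown, because its choice follows from the state and its circumstances. Uninformed agents therefore make the history harder for everyone else to read.

The main result, Theorem 4.1, shows that this count of equations and unknowns is exact to first order for a randomly drawn externality. For each group of predecessors, define an agent's *surplus* as the number of actions she sees in the group, less the entropy of its uninformed members, less the number of its outside inputs that she does not see. On a broad class of large networks, she learns the state if some group has a surplus proportional to the population. She learns nothing if every group she observes has a proportional deficit.

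Theorem 4.2 solves the resulting dynamics when agents differ in the fraction λ of the history they sample. Let Ψ be the distribution function of λ, and let h be the entropy of a guess based on a single signal. Under the assumptions and limits of Section 4.2, the population divides at

$$x^*=\max\{x\in[0,1]:x=h\Psi(x)\}.$$

Agents above the cutoff learn the state, and agents below it learn nothing. The cutoff equals the entropy per period generated by the agents below it.

Theorem 4.3 turns from typical externalities to the worst one, on an arbitrary network. There the relevant quantity is the number of neighbors whose circumstances an agent sees completely.

Section 2 discusses earlier work, Section 3 sets out the model, and Section 4 states the results. Section 5 lists what remains open. The proofs are in the appendices.

### 1.1 Some Examples

Take the private belief distributions used by Bandyopadhyay (2013), $G_0(p)=2p-p^2$ and $G_1(p)=p^2$. One signal misleads with probability 1/4, so $h\approx0.811$. The following statements hold in the limit of Corollary 4.1.

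(A) If λ is uniform on [0.01, 0.81], then $x^*=h$. Agents learn nothing, even those who see four fifths of the history.

(B) If λ is uniform on [0.01, 0.82], then $x^*=0$. Almost everyone learns, including agents who see two percent of the history. The best observers learn first and stop generating noise. This lets the next best learn, and so on.

(C) If half the population has λ uniform on [0.2, 0.3] and half has λ uniform on [0.85, 0.95], then $x^*=h/2\approx0.406$. The second half learns and the first half learns nothing.

## 2 Related Literature

The sequential model is due to Banerjee (1992) and Bikhchandani et al. (1992), and the role of unbounded beliefs to Smith and Sørensen (2000). Acemoglu et al. (2011) characterize the networks that support learning under unbounded beliefs. Kartik et al. (2024) allow general states and preferences. Both papers rely on an improvement principle, and neither has payoff externalities. Lobel and Sadler (2016) show that diverse preferences can defeat that principle in sparse networks.

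Eyster et al. (2014) and Arieli (2017) study externalities when the history is public. Monzón (2019) combines externalities with finite samples in large anonymous games and obtains learning from unbounded signals. In those games no single predecessor determines the meaning of another's action. In Antić and Pei (2026), agents do not see the circumstances behind past choices, but those circumstances are private types.

Zhao (2026) characterizes learning from exogenously garbled histories. When records are simply erased independently of their content, his condition reduces to seeing some late predecessor. Here the garbling is produced by equilibrium play, and seeing most of the history can be insufficient.

The closest paper is Bandyopadhyay (2013), from which I take the payoff structure and the question. Its results concern an externality from the immediate predecessor. Its Proposition 4.7 asserts that agents who see two actions learn when mixed with agents who see one. I do not rely on that assertion: an agent of the first kind who follows one of the second has only two signals to go on. To my knowledge, neither the surplus criterion nor the endogenous cutoff has appeared before.

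The tools come from information theory. The positive half of Theorem 4.1 uses random coding (Shannon, 1948). Sorting pairs of histories by the set of agents who cannot tell them apart is the cut argument of Ahlswede et al. (2000) and Avestimehr et al. (2007). The negative half uses the collision calculation behind the leftover hash lemma (Impagliazzo et al., 1989). Noise as protection against a partial observer appears in Ozarow and Wyner (1984) and, for networks, in Perron (2009). In that literature a designer supplies the noise. Here it comes from Bayesian agents whose behavior depends on the code and on who else can decode it. The resulting fixed point resembles the threshold model of Granovetter (1978). The construction in Theorem 4.3 extends Bandyopadhyay's symmetry argument and is a form of one-time pad.

## 3 The Model

The states $\theta\in\{0,1\}$ are equally likely. Agents $1,\dots,N$ choose actions $a_n\in\{0,1\}$ in order. Agent $n$ sees a private signal and the actions $a_{\Lambda(n)}$ of her neighborhood $\Lambda(n)\subseteq\{1,\dots,n-1\}$. The network is common knowledge.

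Some agents may be *founders*, who choose by tossing independent fair coins. They play the part of the first firm in the location story, which locates at random. All other agents are *ordinary*.

### 3.1 Payoffs and Externality

Write $\oplus$ for addition modulo 2. An ordinary agent earns

$$u_n=v_n(\theta,a_{\Lambda(n)})\cdot\mathbf 1\{a_n=\theta\oplus\varphi_n(a_{\Lambda(n)})\}.$$

The *externality* $\varphi_n:\{0,1\}^{\Lambda(n)}\to\{0,1\}$ determines which action suits which state. The *stakes* $v_n$ take values in an interval $[1,B]$. They are *equal* if $v_n\equiv1$.

With equal stakes, $\varphi_n=0$ is the standard model and $\varphi_n=1\oplus a_{n-1}$ is the location game. Define the agent's *guess* by

$$g_n=a_n\oplus\varphi_n(a_{\Lambda(n)}).$$

Her action is correct exactly when $g_n=\theta$.

**Definition 3.1.** The externality is *random* if the functions $\varphi_n$ are drawn independently of one another and of the state, signals and coins, and

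$$\Pr\big(\varphi_n(y)=\varphi_n(y')\big)=\tfrac12\quad\text{whenever }y\ne y'.\tag{1}$$

The network and stakes are fixed before the draw. The draw becomes common knowledge before play.

Two cases are worth keeping in mind. If each $\varphi_n$ is uniform over all functions, probabilities over $\varphi$ are proportions of all possible externalities. Alternatively, $\varphi_n$ may be the sum modulo 2 of the actions of a uniformly chosen subset of $\Lambda(n)$. This is the location game compounded over many neighbors.

### 3.2 Signal Structure and Private Beliefs

Given $\theta$, signals are independent and identically distributed. Their two laws are mutually absolutely continuous. The private belief is $p_n=\Pr(\theta=1\mid s_n)$, and I assume $\Pr(p_n=1/2)=0$.

Beliefs are *unbounded* if the support of $p_n$ contains 0 and 1, and *bounded* if it contains neither. They are *symmetric* if the law of $p_n$ in state 1 is the law of $1-p_n$ in state 0.

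Let $b_n=\mathbf 1\{p_n>1/2\}$ be the guess based on the signal alone. Write $\Pr_\theta$ for probability given the state, and put $\gamma_\theta=\Pr_\theta(b_n\neq\theta)$. Then $0<\gamma_\theta<1$ and $\gamma_0+\gamma_1<1$. With $H$ the binary entropy in bits, define

$$h=\min\{H(\gamma_0),H(\gamma_1)\}\in(0,1).$$

### 3.3 Equilibrium and Learning

Let $q_n=\Pr(\theta=1\mid a_{\Lambda(n)},\varphi)$ be the neighborhood belief. Agent $n$ guesses 1 if

$$v_n(1,a_{\Lambda(n)})\,p_nq_n>v_n(0,a_{\Lambda(n)})(1-p_n)(1-q_n).\tag{2}$$

She guesses 0 under the reverse inequality, and $b_n$ in a tie. This determines the equilibrium recursively. With atomless private beliefs, ties have probability zero and the convention is immaterial. Note that her rule for *guessing* depends on $\varphi$ only through $(\varphi_i)_{i<n}$.

Let $d_n$ be the total variation distance between the laws of $a_{\Lambda(n)}$ in the two states, given $\varphi$. Unless $\varphi$ is fixed, probabilities and expectations also average over its draw.

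**Definition 3.2.** Consider networks indexed by $N\to\infty$ and a set $A_N$ of ordinary agents in each. These agents *learn* if $\max_{n\in A_N}\Pr(g_n\ne\theta)\to0$. They *learn nothing* if $\max_{n\in A_N}E[d_n]\to0$.

Two elementary relations connect information and behavior:

$$\Pr(g_n\neq\theta)\le \tfrac B2E[1-d_n],\qquad E|2q_n-1|=E[d_n].\tag{3}$$

For the first, the best test based on $a_{\Lambda(n)}$ errs with probability $(1-d_n)/2$, and the agent minimizes her expected lost stake. The second is Bayes' rule. In particular, with equal stakes, agents who learn nothing satisfy $\Pr(g_n\ne b_n)\to0$ uniformly.

## 4 Who Learns

### 4.1 Learning on General Networks

For a set $D$ of agents, let $Z(D)$ be the set of ordinary agents who observe nobody in $D$. These agents would not notice a change confined to the actions of $D$. Let $\mathcal Z$ be the collection of all sets $Z(D)$.

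**Definition 4.1.** A sequence of networks is *thick* if $\log|\mathcal Z|=o(N)$.

Networks with $o(N)$ distinct neighborhoods are thick. So, with high probability, are dense random networks.

**Lemma 4.1.** *Suppose that links are independent, and that each ordinary agent observes each predecessor with probability at least a constant $\underline\lambda>0$. Let $m=\lceil\sqrt N\rceil$. With probability tending to one:*

(∗) *whenever $m$ agents all precede $m$ ordinary agents, one of the latter observes one of the former.*

*Property (∗) implies $|\mathcal Z|\le(N+1)^{2m}$.*

**Proof.** See Appendix B. □

Let $U$ be a set of ordinary agents, to be thought of as the uninformed. For a set $Z$ of ordinary predecessors of $n$, put $\Lambda(Z)=\bigcup_{j\in Z}\Lambda(j)$. Define the *surplus*

$$\sigma_n(Z)=\underbrace{|Z\cap\Lambda(n)|}_{\text{actions seen}}-\underbrace{h\,|Z\cap U|}_{\text{noise inside }Z}-\underbrace{|\Lambda(Z)\setminus(Z\cup\Lambda(n))|}_{\text{unseen inputs to }Z}.$$

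**Definition 4.2.** Disjoint sets $I,U$ of ordinary agents form a *split with margin* $c>0$ if:

1. every $n\in I$ has $\sigma_n(Z)\ge cN$ for some set $Z\subseteq I\cup U$ of predecessors;
2. every $n\in U$ has $\sigma_n(Z)\le-cN$ for every set $Z$ of ordinary predecessors that meets $\Lambda(n)$.

Both conditions refer only to predecessors. A split can therefore be built by taking the agents in order and leaving unclassified those who meet neither condition. The construction uses only the network and the number $h$.

**Theorem 4.1.** *Fix the signal structure and $c>0$. There is $B_0>1$ with the following property. Take any thick sequence of networks, any stakes in $[1,B_0]$, a random externality, and splits $(I,U)$ with margin $c$. Then the agents in $I$ learn and the agents in $U$ learn nothing.*

**Proof.** See Appendix A. □

An agent with a surplus lists the plausible explanations of what she sees. An explanation specifies the unseen inputs to $Z$ and the guesses made inside $Z$. There are too few explanations for a false one to fit by chance. She only needs to test the state with the lower entropy, since she can infer the other by elimination. This is why $h$ is a minimum.

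For an agent with a deficit, the proof shows that her entire observation is close in total variation to a sequence of fair coin tosses, in both states. No other method of inference can help her.

### 4.2 Stochastic Network Structure

Let stakes be equal and the externality random. The first $\lfloor\rho N\rfloor$ agents are founders, where $0<\rho<1$. Each later agent independently draws an observability level $\lambda_n$. Its distribution function $\Psi$ is Lipschitz, and its support lies in $[\underline\lambda,1]$ for some $\underline\lambda>0$. She then observes each predecessor independently with probability $\lambda_n$. The realized network is common knowledge.

Define $x:[\rho,1]\to[0,1]$ by

$$t\,x(t)=\rho+h\int_\rho^t\Psi(x(s))\,ds.\tag{4}$$

Equivalently, $tx'=h\Psi(x)-x$ and $x(\rho)=1$. The right side of (4), multiplied by $N$, is the noise accumulated by date $tN$. Each founder contributes one bit and each agent below the cutoff contributes $h$ bits.

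**Theorem 4.2.** *In this setting, fix $\eta>0$. There are sets of network realizations, with probability tending to one, along which:*

*(a) the ordinary agents with $\lambda_n\ge x(n/N)+\eta$ learn;*

*(b) the ordinary agents with $\lambda_n\le x(n/N)-\eta$ learn nothing.*

*The cutoff $x(t)$ is decreasing. For each fixed $t>0$ it converges, as $\rho\to0$, to the largest solution $x^*\in[0,1]$ of $x=h\Psi(x)$.*

**Proof.** See Appendix B. □

Since $\eta$ is arbitrary, the theorem classifies all but an arbitrarily small share of the ordinary agents.

**Corollary 4.1.** *In the same setting, let $\bar e_{N,\rho}$ be the average error probability of ordinary agents. Then*

$$\lim_{\rho\to0}\lim_{N\to\infty}\bar e_{N,\rho}=\Psi(x^*)\,\frac{\gamma_0+\gamma_1}{2}.$$

*The limit is zero if and only if $h\Psi(x)<x$ for every $x\in(0,1]$. Otherwise the uninformed share $\Psi(x^*)$ is at least $\underline\lambda/h$.*

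**Proof.** See Appendix B. □

For given $\underline\lambda$, the uninformed share cannot shrink gradually to zero. Ignorance needs a critical mass to generate the noise that sustains it. Examples (A) and (B) show that the resulting jump can involve the whole population.

### 4.3 Bounded Private Beliefs

Neither theorem assumes unbounded beliefs. Under complete observability every agent recovers every earlier guess, so play reduces to the standard model. With bounded beliefs, error probabilities in that model stay bounded away from zero (Smith and Sørensen, 2000). Yet if $\Psi$ is supported above $h$, the limit in Corollary 4.1 is zero. Seeing most of the history is then better than seeing all of it.

In Bandyopadhyay (2013), externalities and limited observability are harmless separately and harmful together. With bounded beliefs the pattern can be exactly reversed.

**Corollary 4.2.** *Let beliefs be bounded, stakes equal, and $0<\varepsilon<1/8$. Let the first $\lfloor N/2\rfloor$ agents be founders, and let every ordinary agent observe all ordinary predecessors. The first $\lfloor\varepsilon N\rfloor$ ordinary agents observe each founder independently with probability 1/2. The remaining agents observe all founders.*

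*Under a random externality, the remaining agents learn, along network realizations of probability tending to one. If the externality is removed, or if observability is made complete, all ordinary agents have error probabilities bounded away from zero.*

**Proof.** See Appendix B. □

The early agents cannot read one another and so use their own signals. They serve as the guinea pigs of Sgroi (2002), although the only actions hidden from them are coin tosses.

### 4.4 Learning under Every Externality

Now take an arbitrary deterministic network on infinitely many agents, with no founders. Let $e_n(B)$ be the supremum of $\Pr(g_n\ne\theta)$ over all externalities and all stakes in $[1,B]$. Define the set of *transparent* neighbors

$$T(n)=\{j\in\Lambda(n):\Lambda(j)\subseteq\Lambda(n)\}.$$

**Theorem 4.3.** *Let private beliefs be unbounded and symmetric, and write $\gamma=\gamma_0=\gamma_1$. Along any sequence of agents, $e_n(B)\to0$ for every $B$ if and only if $|T(n)|\to\infty$. More precisely:*

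*(a) For each $B$ there is a function $f_B$, independent of the network and vanishing at infinity, with $e_n(B)\le f_B(|T(n)|)$.*

*(b) If $|T(n)|=t$ and $B\ge((1-\gamma)/\gamma)^t$, then $e_n(B)\ge\gamma(2\gamma)^t$.*

*(c) If every agent is observed by finitely many others, then a single externality with equal stakes gives $d_n=0$ for infinitely many $n$.*

**Proof.** See Appendix B. □

The externality in (b) is tailored to agent $n$, while that in (c) is not. Both are simple: each agent has either no externality or that of the location game with one of her neighbors.

In the worst case, the distant past is worth more than the recent past. An agent who sees the first $t$ actions has at least $t$ transparent neighbors. An agent who misses only the first action has none, if all her other predecessors saw it.

## 5 Conclusion

Under a random externality, observations are of no use until they are numerous enough to account for the noise in other agents' behavior. Past that point they reveal the state. The noise comes from the agents who have not learned, so the required level of observability is an equilibrium quantity.

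Several questions remain. Theorem 4.1 is silent about agents whose best surplus is $o(N)$ in absolute value. It does not cover smooth externalities, such as conformity to a majority, which can be predicted from a partial sample. Theorem 4.2 lets the population grow before the share of founders vanishes. I have not proved the same cutoff for a fixed number of founders and an infinite horizon.

## Appendix A

This appendix proves Theorem 4.1. All $o(1)$ terms are uniform in the agent $n$. Put

$$\kappa=1-\gamma_0-\gamma_1>0,\qquad \ell=\max_\theta\left|\log_2\frac{1-\gamma_\theta}{\gamma_\theta}\right|.$$

Fix $\delta\in(0,1/4)$ so small that

$$\ell\delta+H(2\delta)+4\delta/\kappa\le c/2.\tag{5}$$

Define the *predicted guess* $g_j^*$ to be $\theta$ for $j\in I$ and $b_j$ for $j\in U$. Given the state, predicted guesses are independent of one another and of $\varphi$. Let $\pi_j^\theta=\Pr_\theta(g_j^*=1)$. Then $\pi_j^1-\pi_j^0\ge\kappa$.

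A binary vector $w$ is *$\theta$-typical on* $Y\subseteq I\cup U$ if $w_j=\theta$ for all $j\in Y\cap I$ and

$$\Big|\sum_{j\in Y}(w_j-\pi_j^\theta)\Big|\le\delta N.$$

I use three standard facts.

**(F1)** In state $\theta$, the vector $g^*$ fails to be $\theta$-typical on a given $Y$ with probability at most $2e^{-2\delta^2N}$. This is Hoeffding's inequality.

**(F2)** If $w$ is $\theta$-typical on $Y$, direct calculation gives

$$\Big|\log_2{\Pr}_\theta(g_Y^*=w_Y)+H(\gamma_\theta)|Y\cap U|\Big|\le\ell\delta N.$$

Hence at most $2^{H(\gamma_\theta)|Y\cap U|+\ell\delta N}$ vectors in $\{0,1\}^Y$ are $\theta$-typical on $Y$.

**(F3)** A Hamming ball of radius $2\delta N$ in $\{0,1\}^Y$ has at most $2^{H(2\delta)N}$ points.

Say that play is *on track at $n$* if $g_j\ne g_j^*$ for at most $\delta N$ agents $j<n$ in $I\cup U$. Let $\beta_n$ be the maximum over the two states of the probability that it is not.

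The first lemma compares actual play $a$ with a second assignment of actions $a'$.

**Lemma A.1.** *Let $S$ be a fixed set of ordinary agents, with $a'_j=g'_j\oplus\varphi_j(a'_{\Lambda(j)})$ for $j\in S$. Let $\zeta$ be a random element independent of $\varphi$. Suppose that, for every $j\in S$, the variables $a_{\Lambda(j)},a'_{\Lambda(j)},g_j,g'_j$ are functions of $\zeta$ and $(\varphi_i)_{i<j}$. Then*

$$\Pr\big(a_{\Lambda(j)}\ne a'_{\Lambda(j)}\text{ and }a_j=a'_j\text{ for all }j\in S\ \big|\ \zeta\big)\le2^{-|S|}.$$

**Proof.** Reveal the functions $\varphi_j$ in order. Just before $\varphi_j$ is revealed, the two observations and the two guesses of $j\in S$ are known, as are the outcomes for earlier members of $S$. The two actions of $j$ agree exactly when

$$\varphi_j(a_{\Lambda(j)})\oplus\varphi_j(a'_{\Lambda(j)})=g_j\oplus g'_j.$$

If the observations differ, this has conditional probability 1/2 by (1). □

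In both applications, $\zeta$ consists of all signals and coins. The hypothesis holds for equilibrium play because agent $j$'s guessing rule depends only on earlier externalities.

**Lemma A.2.** *If $n\in I$, then $E[1-d_n]\le2\beta_n+o(1)$.*

**Proof.** Take a set $Z\subseteq I\cup U$ of predecessors with $\sigma_n(Z)\ge cN$. Write $O=Z\cap\Lambda(n)$ and $X=\Lambda(Z)\setminus(Z\cup\Lambda(n))$. Thus

$$|O|\ge h|Z\cap U|+|X|+cN.\tag{6}$$

Let $\omega$ be a state with $H(\gamma_\omega)=h$. Let $\mathcal Y$ consist of $Z$ and the sets $O\cap Z'$ for $Z'\in\mathcal Z$.

*The test.* An *explanation* is a pair $(w,z)\in\{0,1\}^Z\times\{0,1\}^X$ such that $w$ is within Hamming distance $\delta N$ of a vector that is $\omega$-typical on every set in $\mathcal Y$. The set of explanations does not depend on $\varphi$. By (F2) and (F3), its size is at most

$$2^{|X|+h|Z\cap U|+(\ell\delta+H(2\delta))N}.\tag{7}$$

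An explanation generates actions $a'$ on $Z\cup\Lambda(Z)$ as follows. Set $a'=z$ on $X$. Set $a'=a$ on the rest of $\Lambda(Z)\setminus Z$, which agent $n$ observes. For $j\in Z$, in increasing order, set $a'_j=w_j\oplus\varphi_j(a'_{\Lambda(j)})$.

The explanation *fits* if $a'_O=a_O$. Consider the test that announces $\omega$ if some explanation fits, and $1-\omega$ otherwise. It uses only $\varphi$ and $a_{\Lambda(n)}$.

In state $\theta$, let $G$ be the event that play is on track at $n$ and $g^*$ is $\theta$-typical on every set in $\mathcal Y$. By (F1) and thickness, $\Pr_\theta(G^c)\le\beta_n+o(1)$.

*State $\omega$.* On $G$, the pair $(g_Z,a_X)$ is an explanation, and it fits.

*State $1-\omega$.* Suppose that $G$ holds and $(w,z)$ fits. Let $D$ be the subset of $Z\cup\Lambda(Z)$ on which $a$ and $a'$ differ, and put $Y=O\cap Z(D)$. Each agent in $Y$ has the same observation and the same action under $a$ and $a'$. Hence $w_Y=g_Y$.

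The sum of this common vector is within $2\delta N$ of $\sum_Y\pi_j^\omega$ and also within $2\delta N$ of $\sum_Y\pi_j^{1-\omega}$. Therefore $|Y|\le4\delta N/\kappa$.

Every agent in $O\setminus Y$ has different observations but equal actions. For a fixed explanation and a fixed $Y$ obeying this size bound, Lemma A.1 bounds the probability of that event by $2^{-|O|+4\delta N/\kappa}$. Sum over explanations and over the at most $|\mathcal Z|$ choices of $Y$. By (5), (6) and (7), the probability that $G$ holds and some explanation fits is at most $|\mathcal Z|2^{-cN/2}=o(1)$.

Averaged over $\varphi$, the two error probabilities of the test thus sum to at most $2\beta_n+o(1)$. For each $\varphi$, the two error probabilities of any test sum to at least $1-d_n$. □

**Lemma A.3.** *If $n\in U$, then $E[d_n]\le\beta_n+\sqrt{2\beta_n}+o(1)$.*

**Proof.** Fix a state $\theta$ and write $\Lambda=\Lambda(n)$. For $Z\in\mathcal Z$, let $Z^-$ be its members before $n$, and define

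$$V_Z=\Lambda\cup\Lambda(Z^-),\qquad Y_Z=Z\cap V_Z.$$

All members of $V_Z$ precede $n$. So $Y_Z\subseteq Z^-$ and $\Lambda(Y_Z)\subseteq V_Z$.

Let $G$ be the event that play is on track at $n$ and $g^*$ is $\theta$-typical on $Y_Z\cap U$ for every $Z\in\mathcal Z$. By (F1) and thickness, $\epsilon:=\Pr_\theta(G^c)\le\beta_n+o(1)$.

Put $\mu(y)=\Pr_\theta(a_\Lambda=y,\ G\mid\varphi)$. Run the game twice in state $\theta$, with the same $\varphi$ and independent signals and coins. Mark the second run with primes. Then

$$E\sum_y\mu(y)^2=\Pr(a_\Lambda=a'_\Lambda,\ G,\ G').\tag{8}$$

Let $D=\{j:a_j\neq a_j'\}$. The ordinary agents who have the same observation in both runs are exactly those in $Z(D)$. Divide the event in (8) according to this set.

*Case 1: $Z(D)$ does not meet $\Lambda$.* The founders in $\Lambda$ have matching coins. The ordinary agents in $\Lambda$ have different observations and equal actions. By Lemma A.1, this whole case has probability at most $2^{-|\Lambda|}$.

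*Case 2: $Z(D)$ equals a given $Z$ that meets $\Lambda$.* Write $V=V_Z$ and $Y=Y_Z$. The runs agree on $\Lambda$ by assumption, and on $\Lambda(Z^-)$ by the definition of $Z(D)$. So they agree on $V$. This has three consequences.

- The founders in $V$, all of whom lie in $V\setminus Y$, have matching coins.
- The ordinary agents in $V\setminus Y$ have different observations and equal actions.
- The agents in $Y$ have equal observations and equal actions, and hence equal guesses. On $G\cap G'$, the restriction of $g^*$ to $Y\cap U$ is therefore $\theta$-typical and within distance $2\delta N$ of the corresponding vector of predicted guesses in the second run.

The last conclusion concerns signals alone. Conditioning on the second run's signals and applying (F2) and (F3) bounds its probability by

$$2^{-h|Y\cap U|+(\ell\delta+H(2\delta))N}.$$

The coins are independent of the signals, and Lemma A.1 holds conditionally on both. By (5), the probability of this case is at most

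$$2^{-|V\setminus Y|-h|Y\cap U|+cN/2}.$$

Now $V\setminus Y$ contains the disjoint sets $\Lambda\setminus Y$ and $\Lambda(Y)\setminus(Y\cup\Lambda)$. Hence

$$|V\setminus Y|+h|Y\cap U|\ge|\Lambda|-\sigma_n(Y)\ge|\Lambda|+cN.$$

The last inequality holds because $n\in U$ and $Y\cap\Lambda=Z\cap\Lambda\ne\emptyset$. So this case has probability at most $2^{-|\Lambda|-cN/2}$.

Adding the cases gives

$$2^{|\Lambda|}E\sum_y\mu(y)^2\le1+|\mathcal Z|2^{-cN/2}=1+o(1).$$

Let $\nu$ be uniform on $\{0,1\}^\Lambda$. By the Cauchy–Schwarz inequality,

$$E\|\mu-\nu\|_1^2\le2^{|\Lambda|}E\sum_y\mu(y)^2-2(1-\epsilon)+1\le2\epsilon+o(1).$$

The law of $a_\Lambda$ given $\theta$ and $\varphi$ exceeds $\mu$ by a measure of expected mass $\epsilon$. Its expected $L^1$ distance from $\nu$ is therefore at most $\epsilon+\sqrt{2\epsilon}+o(1)$. This holds in both states, and $d_n$ is half the $L^1$ distance between the two laws. □

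**Proof of Theorem 4.1.** Write $\operatorname{logit}p=\log(p/(1-p))$. Call the signal of agent $j$ *weak* if $|\operatorname{logit}p_j|\le2\log B_0$. Since $p_j$ has no atom at 1/2, we can choose $B_0>1$ so that a signal is weak with probability at most $\delta/8$ in each state. With probability tending to one, at most $\delta N/4$ signals are weak.

I show by induction on $k$ that the theorem holds for the agents of $I\cup U$ with index at most $k\delta N/2$. There is nothing to prove for $k=0$.

Assume the claim for $k$, and let $j\le k\delta N/2$. If $j\in I$, then $\Pr(g_j\ne g_j^*)\to0$. If $j\in U$, her signal is not weak, and $g_j\ne b_j$, then (2) implies $|\operatorname{logit}q_j|\ge\log B_0$. By (3) and the induction hypothesis, this has probability tending to zero.

Both limits are uniform in $j$. By Markov's inequality, with probability tending to one, at most $\delta N/4$ of these agents depart from their predicted guess without having a weak signal.

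Now take $n\le(k+1)\delta N/2$. At most $\delta N/2$ agents lie strictly between $k\delta N/2$ and $n$. Adding the three counts shows that $\beta_n\to0$, uniformly over these $n$. Lemmas A.2 and A.3, together with (3), give the claim for $k+1$.

The induction ends after $\lceil2/\delta\rceil$ steps, a number that does not depend on $N$. □

## Appendix B

**Proof of Lemma 4.1.** By a union bound, (∗) fails with probability at most $N^{2m}(1-\underline\lambda)^{m^2}$, which tends to zero.

Assume (∗). If $|D|<m$, record $D$ itself. Otherwise record the first $m$ members of $D$, and let $k$ be the last of them. They determine the members of $Z(D)$ up to $k$. By (∗), fewer than $m$ members of $Z(D)$ come after $k$, so record these as well. Thus $Z(D)$ is determined by two sets of at most $m$ agents each. □

**Proof of Theorem 4.2.** The function $h\Psi(x)-x$ is Lipschitz. It vanishes at 0 and is negative at 1, so it is negative on $(x^*,1]$. In the variable $\log(t/\rho)$, the differential equation for $x$ is autonomous. Its unique solution from 1 decreases to $x^*$. This proves the final assertions.

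*The split.* Let $M$ be a Lipschitz constant for $\Psi$. Define

$$\eta(t)=\eta\,e^{4M(t-1)/\rho},\qquad\eta_0=\eta(\rho).$$

Then $\eta(t)$ is increasing, $\eta(t)\le\eta$, and $M\int_\rho^t\eta(s)\,ds\le\rho\eta(t)/4$. Among ordinary agents, let

$$U=\{n:\lambda_n\le x(n/N)-\eta(n/N)\},\qquad I=\{n:\lambda_n\ge x(n/N)+\eta(n/N)\}.$$

These sets contain the agents in (b) and (a), respectively.

By Hoeffding's inequality and a union bound, the following estimates hold with probability tending to one. They are uniform over ordinary agents $j<n$, integers $k\le n$, and $t\in[\rho,1]$, with errors $O(N^{2/3})$.

- Agent $n$ observes $\lambda_nk+o(N)$ of the agents before $k$.
- The set $\Lambda(j)\setminus\Lambda(n)$ contains $\lambda_j(1-\lambda_n)\rho N+o(N)$ founders.
- The number of members of $U$ before $tN$ is $N\int_\rho^t\Psi(x(s)-\eta(s))\,ds+o(N)$.
- The number of unclassified ordinary agents before $tN$ is at most $2MN\int_\rho^t\eta(s)\,ds+o(N)\le\rho\eta(t)N/2+o(N)$.

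Restrict attention to realizations satisfying these estimates and (∗). By Lemma 4.1 they have probability tending to one and are thick.

Give each founder weight 1, each member of $U$ weight $h$, and everyone else weight 0. Let $W(t)$ be the total weight before $tN$. By (4) and the third estimate,

$$tx(t)-\rho\eta(t)/4-o(1)\le W(t)/N\le tx(t)+o(1).\tag{9}$$

*Agents in $I$.* Put $t=n/N$, and let $Z$ contain all predecessors in $I\cup U$. Let $R$ contain the other predecessors, who are founders or unclassified. Then

$$\sigma_n(Z)\ge|Z\cap\Lambda(n)|-h|Z\cap U|-|R\setminus\Lambda(n)|=|\Lambda(n)|-h|Z\cap U|-|R|.$$

Therefore

$$\sigma_n(Z)/N\ge\lambda_nt-tx(t)-\rho\eta(t)/2-o(1)\ge\rho\eta_0/2-o(1).$$

*Agents in $U$.* Again put $t=n/N$, and let $Z$ be a nonempty set of ordinary predecessors.

Suppose first that $|Z|<m$, and pick $j\in Z$. The founders in $\Lambda(j)\setminus\Lambda(n)$ are unseen inputs to $Z$. Since $1-\lambda_n\ge\eta_0$,

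$$\sigma_n(Z)/N\le-\underline\lambda\rho\eta_0+o(1).$$

Otherwise let $k$ be the $m$-th largest member of $Z$, and put $s=k/N\in[\rho,t]$. Write $\sigma_n(Z)$ as a sum of contributions from individual agents. An agent $i\in Z\cup\Lambda(Z)$ contributes at most $\mathbf 1\{i\in\Lambda(n)\}$ minus her weight. Any other agent contributes zero, and by (∗) fewer than $m$ such agents precede $k$. The agents from $k$ onward contribute at most $m$ in total. Hence

$$\sigma_n(Z)\le|\{i\in\Lambda(n):i<k\}|-W(s)+2m.$$

Using (9), $x(s)\ge x(t)$ and $\eta(s)\le\eta(t)$, we obtain

$$\sigma_n(Z)/N\le s\big(\lambda_n-x(s)\big)+\rho\eta(s)/4+o(1)\le-\tfrac34\rho\eta_0+o(1).$$

For large $N$, the pair $(I,U)$ is thus a split with margin $\underline\lambda\rho\eta_0/4$. Theorem 4.1 applies. □

**Proof of Corollary 4.1.** Agents in part (a) of Theorem 4.2 have vanishing error probability. Those in part (b) follow their signals with probability tending to one. The expected share of ordinary agents in neither part is at most $2M\eta$. Since $\eta$ is arbitrary,

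$$\lim_{N\to\infty}\bar e_{N,\rho}=\frac{\gamma_0+\gamma_1}{2}\cdot\frac1{1-\rho}\int_\rho^1\Psi(x(t))\,dt.$$

Dominated convergence gives the limit as $\rho\to0$. Since $\Psi(x^*)=x^*/h$, this limit vanishes exactly when $x^*=0$, that is, when $h\Psi(x)<x$ on $(0,1]$. If $x^*>0$, then $\Psi(x^*)>0$, so $x^*\ge\underline\lambda$. □

**Proof of Corollary 4.2.** Lemma 4.1 gives thickness with probability tending to one. Let $U$ be the first $\lfloor\varepsilon N\rfloor$ ordinary agents and $I$ the rest.

With probability tending to one, for all distinct $j,n\in U$ the set $\Lambda(j)\setminus\Lambda(n)$ contains $N/8+o(N)$ founders. For $n\in U$, every nonempty set of ordinary predecessors then has surplus at most $(\varepsilon-1/8)N+o(N)$. For $n\in I$, we have $\sigma_n(U)=(1-h)|U|$. So Theorem 4.1 applies.

If the externality is removed or observability is complete, each ordinary agent knows all earlier guesses. By induction, these guesses do not depend on the coins and follow the standard model. In that model the public log odds move by a bounded amount at each step, and they stop moving once they exceed the largest private log odds in absolute value. Posteriors therefore stay in a compact subinterval of $(0,1)$, which bounds the error probability away from zero. □

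The proof of Theorem 4.3 uses a symmetry lemma.

**Lemma B.1.** *Let beliefs be symmetric and stakes equal. Let $S$ be a set of ordinary agents such that every ordinary $j\notin S$ has a neighbor $k(j)\in S$. Set $\varphi_j=0$ for $j\in S$, and $\varphi_j=1\oplus a_{k(j)}$ for the other ordinary agents. Then the actions outside $S$ have the same joint law in both states.*

**Proof.** Let $\tau$ reverse the actions in $S$ and leave the others unchanged. I claim that $\Pr_1(a)=\Pr_0(\tau a)$ for every finite initial history $a$.

Suppose this holds for histories of length $j-1$. If $j$ is a founder, it extends immediately. Otherwise, since $\tau$ is its own inverse, $q_j(\tau y)=1-q_j(y)$ for every possible observation $y$. Replacing $(p_j,q_j)$ by $(1-p_j,1-q_j)$ reverses the guess, including in a tie. By symmetry of signals, her guess in state 0 after $\tau y$ is distributed as the reverse of her guess in state 1 after $y$.

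For $j\in S$, the action equals the guess and is reversed. For $j\notin S$, both the guess and $a_{k(j)}$ are reversed, so the action is unchanged. This proves the claim, and the lemma follows. □

**Proof of Theorem 4.3.** The equivalence follows from (a) and (b).

*(a)* Let $t=|T(n)|\ge1$ and fix $\xi\in(0,1/2)$. Agent $n$ can compute $q_j$ and $g_j$ for every $j\in T(n)$. Let $J$ be the set of those $j$ with $q_j\in[\xi,1-\xi]$, and put $m_j^\theta=\Pr_\theta(g_j=1\mid a_{\Lambda(j)})$.

By (2), an agent in $J$ uses a private belief cutoff in $[z,1-z]$, for some $z\in(0,1/2)$ depending only on $\xi$ and $B$. The two laws of the private belief have densities $2p$ and $2(1-p)$ with respect to its unconditional law. Considering cutoffs above and below 1/2 separately gives

$$m_j^1-m_j^0\ge\alpha:=\min\big\{E[(4p-2)\mathbf 1_{p>1-z}],\ E[(2-4p)\mathbf 1_{p<z}]\big\}.$$

Here $\alpha>0$ because beliefs are unbounded.

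Let $A_\theta=\sum_{j\in J}(g_j-m_j^\theta)$. Membership in $J$ is determined before $j$ acts. In state $\theta$, therefore, $A_\theta$ is a sum of martingale differences with second moment at most $t/4$. Also $A_0-A_1\ge\alpha|J|$. Consider the following rule.

- If $|J|\ge t/2$, guess a state with the smaller $|A_\theta|$. An error requires $|A_\theta|\ge\alpha t/4$ in the true state. By Chebyshev's inequality this has probability at most $4/(\alpha^2t)$.
- Otherwise, guess the state favored by a majority of the beliefs $q_j$ with $j\in T(n)\setminus J$, breaking ties arbitrarily. An error requires at least $t/4$ of them to favor the wrong state. Each $q_j$ lies outside $[\xi,1-\xi]$ on the wrong side with probability at most $\xi$. By Markov's inequality, this error has probability at most $4\xi$.

The agent minimizes her expected lost stake, so $e_n(B)\le4B\big(\xi+1/(\alpha^2t)\big)$. Let $f_B(t)$ be the infimum of this bound over $\xi$, and put $f_B(0)=1$.

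*(b)* Consider an auxiliary game with equal stakes in which the agents of $T(n)$ are founders. Let $S$ contain all agents outside $\Lambda(n)$. Every agent in $\Lambda(n)\setminus T(n)$ has a neighbor in $S$. Use the externality of Lemma B.1, and let $\tilde P_\theta$ be the resulting law of play. Under $\tilde P$, the observation $a_{\Lambda(n)}$ is independent of the state. So is $a_{\Lambda(j)}$ for every $j\in T(n)$.

Define a second law $P_\theta$. Each $j\in T(n)$ has $\varphi_j=0$ and plays $b_j$, while all other agents keep their auxiliary rules. For every possible initial history, and hence for every possible observation,

$$(2\gamma)^t\le P_\theta/\tilde P_\theta\le(2-2\gamma)^t.\tag{10}$$

An agent's neighborhood odds under $P$ and under $\tilde P$ thus differ by a factor of at most $((1-\gamma)/\gamma)^t\le B$.

Choose stakes in $[1,B]$ so that $v_j(1,y)/v_j(0,y)$ equals her odds on state 1 under $\tilde P$ divided by her odds under $P$. Then (2) reproduces the auxiliary rule for $j\notin T(n)$ and gives $b_j$ for $j\in T(n)$. So $P$ is the equilibrium law of a game without founders.

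Under $\tilde P$, every rule available to agent $n$ errs with probability at least $\gamma$. By (10), under $P$ every such rule errs with probability at least $\gamma(2\gamma)^t$.

*(c)* Build $S$ in order, including $j$ exactly when $\Lambda(j)$ contains no member of $S$. Every agent outside $S$ then has a neighbor in $S$, so Lemma B.1 applies. Members of $S$ observe only agents outside $S$, and hence have $d_j=0$. If $S$ were finite, one of its members would be observed by infinitely many agents. □

## References

Acemoglu, D., M. A. Dahleh, I. Lobel, and A. Ozdaglar (2011): "Bayesian Learning in Social Networks," *Review of Economic Studies*, 78, 1201–1236.

Ahlswede, R., N. Cai, S.-Y. R. Li, and R. W. Yeung (2000): "Network Information Flow," *IEEE Transactions on Information Theory*, 46, 1204–1216.

Antić, N., and H. Pei (2026): "Informative Imitation," arXiv:2610.25539.

Arieli, I. (2017): "Payoff Externalities and Social Learning," *Games and Economic Behavior*, 104, 392–410.

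Avestimehr, A. S., S. N. Diggavi, and D. N. C. Tse (2007): "Wireless Network Information Flow," arXiv:0710.3781.

Bandyopadhyay, A. (2013): "Social Learning with Payoff Externality: Why Some Learn While Others Do Not," working paper, Boston University.

Banerjee, A. V. (1992): "A Simple Model of Herd Behavior," *Quarterly Journal of Economics*, 107, 797–817.

Bikhchandani, S., D. Hirshleifer, and I. Welch (1992): "A Theory of Fads, Fashion, Custom, and Cultural Change as Informational Cascades," *Journal of Political Economy*, 100, 992–1026.

Eyster, E., A. Galeotti, N. Kartik, and M. Rabin (2014): "Congested Observational Learning," *Games and Economic Behavior*, 87, 519–538.

Granovetter, M. (1978): "Threshold Models of Collective Behavior," *American Journal of Sociology*, 83, 1420–1443.

Impagliazzo, R., L. A. Levin, and M. Luby (1989): "Pseudo-random Generation from One-way Functions," *Proceedings of the 21st ACM Symposium on Theory of Computing*, 12–24.

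Kartik, N., S. Lee, T. Liu, and D. Rappoport (2024): "Beyond Unbounded Beliefs: How Preferences and Information Interplay in Social Learning," *Econometrica*, 92, 1033–1062.

Lobel, I., and E. Sadler (2016): "Preferences, Homophily, and Social Learning," *Operations Research*, 64, 564–584.

Monzón, I. (2019): "Observational Learning in Large Anonymous Games," *Theoretical Economics*, 14, 403–435.

Ozarow, L. H., and A. D. Wyner (1984): "Wire-Tap Channel II," *AT&T Bell Laboratories Technical Journal*, 63, 2135–2157.

Perron, E. (2009): *Information-Theoretic Secrecy for Wireless Networks*, doctoral thesis 4476, EPFL.

Sgroi, D. (2002): "Optimizing Information in the Herd: Guinea Pigs, Profits, and Welfare," *Games and Economic Behavior*, 39, 137–166.

Shannon, C. E. (1948): "A Mathematical Theory of Communication," *Bell System Technical Journal*, 27, 379–423 and 623–656.

Smith, L., and P. Sørensen (2000): "Pathological Outcomes of Observational Learning," *Econometrica*, 68, 371–398.

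Zhao, Z. (2026): "Social Learning against Garbling," arXiv:2608.16599.
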